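# KKM AND EQUILIBRIUM THEOREMS FOR FINITELY WEAKLY DOWNWARD FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finitely weakly downward family of functions with closed compact upper level sets, every finite cover of the domain by finite intersections of level sets is shown to have a contractible nerve. This gives a KKM theorem for sets that are closed in the topology generated by the level sets. It also gives pure Nash equilibria in $n$-person games with compact strategy spaces and continuous, finitely weakly downward payoffs, under a condition on dominated strategies. That condition cannot be omitted, but it is automatic in two-person zero-sum games and in games without weakly dominated or duplicate strategies.

## 1. Introduction

Let $\mathcal F$ be a nonempty family of real functions on a nonempty set $X$. The case to keep in mind is $\mathcal F=\{f(\cdot,y):y\in Y\}$, where one wants to prove for $f:X\times Y\to\mathbf R$ the minimax equality

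$$(*)\qquad \inf_Y\sup_X f(x,y)=\sup_X\inf_Y f(x,y).$$

In the absence of a linear structure, concavity has been replaced by conditions of two kinds.

(I) Topological conditions:

$(C_*)$ $X$ is a topological space, and for each $r\in\mathbf R$ every intersection of finitely many sets $\{f\ge r\}$, $f\in\mathcal F$, is connected or empty.

$(S_*)$ $X$ is an interval space [26], so that any two points $x_1,x_2$ lie in a prescribed connected set, and on this set each $f\in\mathcal F$ is at least $\min\{f(x_1),f(x_2)\}$.

(II) Two-point conditions. Given any $x_1,x_2\in X$, these ask for a point $x_0\in X$ with

$$f(x_0)\ge\min\{f(x_1),f(x_2)\},\tag{A}$$

$$f(x_0)>\min\{f(x_1),f(x_2)\}\quad\text{if } f(x_1)\ne f(x_2).\tag{B}$$

$(D_*)$ $\mathcal F$ is *weakly downward* [5, 3]: some $x_0$ satisfies (A) and (B) for all $f\in\mathcal F$.

$(D_0)$ For each finite $F\subset\mathcal F$, some $x_0$ satisfies (A) for all $f\in\mathcal F$ and (B) for all $f\in F$.

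$(FD_*)$ $\mathcal F$ is *finitely weakly downward* [14, 16]: for each finite $F\subset\mathcal F$, some $x_0$ satisfies (A) and (B) for all $f\in F$.

Each condition in (II) implies the next. Fan's concavelike functions [6] satisfy $(D_*)$, and Simons' downward functions [24] satisfy $(D_0)$.

For proving $(*)$, the two kinds are interchangeable. Under suitable compactness and semicontinuity assumptions, topological theorems were obtained by Stachó [26] and König [15], and two-point theorems by Simons [24], Domokos [5], Cheng, Lin and Yu [3] and Kindler [14]. Lin and Cheng [16] supplied the combinations that were still missing. Their Lemma 2 shows that $(S_*)$ and $(FD_*)$ both make the level sets pseudoconnected in the sense of Simons [25]. This is a statement about covers by two sets.

The KKM theorem [7], Fan's two-function inequality [8] and the equilibrium theorems of Nash [19] and Nikaido and Isoda [20] are tied to Brouwer's theorem and involve covers by arbitrarily many sets. Joó [12] showed that the equilibrium theorem fails for concavelike payoffs. The nonlinear versions in [9, 10, 11, 13] assume mixtures that depend continuously on parameters, or contractible hulls, or the fixed point property itself. This leaves two questions about the conditions in (I) and (II):

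(i) Which of them give a KKM theorem?

(ii) Which of them give an $n$-person equilibrium theorem that contains the corresponding minimax theorem for compact spaces?

We show that here the two kinds part company. If the level sets are closed and compact, then $(FD_*)$ forces the nerves of covers by finite intersections of level sets to be contractible. A slightly stronger form of this property characterizes $(FD_*)$ (Theorem 1). A KKM theorem follows, for the coarsest topology that makes the members of $\mathcal F$ upper semicontinuous (Theorem 2).

Theorem 3 treats all games with compact strategy spaces and continuous payoffs that satisfy $(FD_*)$ in the player's own strategy. It yields a pure Nash equilibrium provided that a player's move to a weakly dominating strategy never helps another player and never lowers the total payoff (Corollary 2). Theorem 4 and Corollary 3 treat payoffs that satisfy $(D_0)$ and are semicontinuous in the topologies just mentioned. Theorem 5 shows that every mixing condition given by monotone, translation invariant means that yields a minimax theorem implies $(D_0)$, and so yields these results too.

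The conditions in (I) do not give the equilibrium theorem (Example 1), and the proviso on dominated strategies cannot be dropped (Example 2). Unlike [16], we need compactness for every player.

The closest earlier results on contractibility concern efficient sets, which Peleg [21] treated for convex sets and Benoist [1] for simply shaded sets. Under $(FD_*)$ the efficient set may be disconnected, as it is in Example 2. Higher connectivity is also derived from connectedness in van de Vel's theory [27], but with the help of separation by half-spaces, which is not available here.

## 2. Preliminaries

DEFINITION. The *$\mathcal F$-topology* on $X$ is generated by the open sets $\{f<r\}$, where $f\in\mathcal F$ and $r\in\mathbf R$. We call $X$ *$\mathcal F$-compact* if it is compact in this topology. No separation axiom is included in compactness.

A *polyhedron* is an intersection of finitely many level sets $\{f\ge r\}$, the empty intersection being $X$. It is an *$F$-polyhedron* if only functions from $F$ are used.

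A nonempty set $C\subset X$ is *admissible* if it is closed in the $\mathcal F$-topology and the restriction of $\mathcal F$ to $C$ satisfies $(FD_*)$.

We say that $z$ *dominates* $x$, and write $x\preceq z$, if $f(x)\le f(z)$ for all $f\in\mathcal F$. A point $x$ is *undominated* if $x\preceq z$ implies $z\preceq x$.

Let $F\subset\mathcal F$ be finite. The $F$-polyhedra $P_1,\dots,P_m$ *cover $C$ from above* if for each $x\in C$ there is $z\in C\cap(P_1\cup\dots\cup P_m)$ with $f(x)\le f(z)$ for all $f\in F$. An ordinary cover has this property. The *nerve on $C$* is the simplicial complex of all nonempty $I\subset\{1,\dots,m\}$ with $C\cap\bigcap_{k\in I}P_k\ne\emptyset$.

For $F\subset\mathcal F$ and a nonempty finite set $A\subset X$, put

$$\operatorname{co}_FA=\{x\in X: f(x)\ge\min_A f\ \text{ for all } f\in F\}.$$

We write $\Delta$ for the standard simplex in $\mathbf R^m$, $\operatorname{supp}\lambda=\{k:\lambda_k>0\}$ for $\lambda\in\Delta$, and $e_J$ for the indicator vector of a set $J$.

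LEMMA 1. (a) *If all level sets $\{f\ge r\}$ are closed and compact in some topology on $X$, then $X$ is $\mathcal F$-compact.*

(b) *Under $(FD_*)$ every nonempty polyhedron is admissible. Under $(D_0)$ every nonempty intersection of level sets is admissible.*

(c) *Let $X$ be a compact space and let the members of $\mathcal F$ be continuous. Then every open set containing $\{x:x\preceq z\}$ contains a neighbourhood of $z$ in the $\mathcal F$-topology.*

PROOF. Part (a) follows from Alexander's subbase theorem.

For (b), the point $x_0$ belongs to every level set $\{f\ge r\}$ that contains $x_1$ and $x_2$, as soon as (A) holds for $f$. Under $(FD_*)$, it therefore suffices to add the functions defining the polyhedron to $F$.

For (c), consider the closed sets $\{x:f(x)\le f(z)+\eta\text{ for }f\in F\}$, with $F$ finite and $\eta>0$. They are directed downward and their intersection is $\{x:x\preceq z\}$. Hence one of them lies in the given open set. $\square$

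We quote Quillen's ideal relation theorem [22], [2, Theorem 10.10] for finite simplicial complexes, regarded as sets of nonempty faces.

LEMMA 2. *Let $K$ and $L$ be finite simplicial complexes. Let $R\subset K\times L$ be closed under passing to nonempty subsets in either coordinate. Suppose that $\{J:(I,J)\in R\}$ is contractible for each $I\in K$ and $\{I:(I,J)\in R\}$ is contractible for each $J\in L$. Then $K$ and $L$ are homotopy equivalent.*

The next lemma is the main step. The local analysis in its proof was suggested by the Koszul complexes of monomial ideals [18].

LEMMA 3. *Let $X$ be $\mathcal F$-compact, let $C$ be admissible and let $F\subset\mathcal F$ be finite. If the $F$-polyhedra $P_1,\dots,P_m$ cover $C$ from above, then their nerve on $C$ is contractible.*

PROOF. Write $P_k=\{x:f(x)\ge c^k_f\text{ for }f\in F\}$ with $c^k_f\in\mathbf R\cup\{-\infty\}$. Vectors are ordered coordinatewise, $\vee$ denotes the maximum, and $c^I=\bigvee_{k\in I}c^k$. Put

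$$C(b)=\{x\in C: f(x)\ge b_f\text{ for }f\in F\},\qquad S=\{b\in\mathbf R^F:C(b)\neq\emptyset\}.$$

If $b'\le b\in S$, then $b'\in S$. We need two more properties of $S$. First,

$$\text{every nonempty chain in } S \text{ has a supremum, and it lies in } S.\tag{1}$$

Indeed, the corresponding sets $C(b)$ are closed, nonempty and nested, so they have a common point.

Second, for $b\in S$ let $E(b)$ be the set of $f\in F$ such that $f(x)>b_f$ for some $x\in C(b)$. Then

$$b+\varepsilon e_{E(b)}\in S\quad\text{for all small }\varepsilon>0.\tag{2}$$

To see this, let $x_1,x_2\in C(b)$ and take $x_0\in C$ as in $(FD_*)$. By (A), $x_0\in C(b)$. If $f(x_1)>b_f$ or $f(x_2)>b_f$, then $f(x_0)>b_f$; this follows from (B) when the two values differ and from (A) when they agree. Finitely many such steps give (2).

For $b\in S$ define the simplicial complex

$$N(b)=\{\emptyset\ne I\subset\{1,\dots,m\}: b\vee c^I\in S\}.$$

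It is nonempty because the $P_k$ cover $C$ from above, and it decreases as $b$ increases. When all coordinates of $b$ are sufficiently negative, $N(b)$ is the nerve on $C$. So it suffices to show that every $N(b)$ is contractible.

Suppose that the set $S_0$ of those $b\in S$ for which $N(b)$ is not contractible is nonempty. Let $\bar b$ be the supremum of a nonempty chain in $S_0$. Applying (1) to the vectors $b\vee c^I$, we see that $N(\bar b)$ is the intersection of the complexes $N(b)$ along the chain. These complexes are finite and nested, so $N(\bar b)$ is one of them, and $\bar b\in S_0$. By Zorn's lemma, $S_0$ has a maximal element $b$.

If $c^k\le b$ for some $k$, then $N(b)$ is a cone with apex $k$, which is impossible. Hence

$$\text{for every nonempty } I \text{ there is } f\in F \text{ with } c^I_f>b_f.\tag{3}$$

When $I\in N(b)$, such an $f$ belongs to $E=E(b)$. In particular $E\neq\emptyset$. Choose $\varepsilon>0$ that satisfies (2) and is smaller than every positive difference $c^k_f-b_f$. Let $L$ be the complex of all nonempty subsets of $E$, and put

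$$R=\{(I,J)\in N(b)\times L:(b+\varepsilon e_J)\vee c^I\in S\}.$$

This relation is closed under passing to nonempty subsets.

Fix $J\in L$. By (2), $b+\varepsilon e_J\in S$, and the fibre of $R$ over $J$ is $N(b+\varepsilon e_J)$. It is contractible by the maximality of $b$.

Fix $I\in N(b)$ and choose $f\in E$ by (3). Since $c^I_f>b_f+\varepsilon$,

$$(b+\varepsilon e_{J\cup\{f\}})\vee c^I=(b+\varepsilon e_J)\vee c^I$$

for every $J\subset E$, including $J=\emptyset$. Thus the fibre over $I$ is a cone with apex $f$.

By Lemma 2, $N(b)$ is homotopy equivalent to the simplex $L$. This contradicts $b\in S_0$. $\square$

Lemma 3 provides a substitute for the map $\lambda\mapsto\sum\lambda_ka_k$ of the linear theory.

LEMMA 4. *Let $X$ be $\mathcal F$-compact and let $\mathcal W$ be an open cover of $X$ in the $\mathcal F$-topology. Let $C_I$, $\emptyset\ne I\subset\{1,\dots,m\}$, be admissible sets with $C_I\subset C_J$ for $I\subset J$. Then there is a map $\varphi:\Delta\to X$ such that $\varphi(\lambda)\in C_{\operatorname{supp}\lambda}$ for all $\lambda$, and every point of $\Delta$ has a neighbourhood that $\varphi$ maps into a single member of $\mathcal W$.*

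PROOF. After refining $\mathcal W$, we may assume that there are level sets $U_1,\dots,U_p$ such that every member of $\mathcal W$ is an intersection of some of their complements. Put

$$T(x)=\{j:x\in U_j\},\qquad P(x)=\bigcap_{j\in T(x)}U_j.$$

Then

$$z\in P(x)\ \text{ and }\ z\in W\in\mathcal W\quad\Longrightarrow\quad x\in W.\tag{4}$$

Choose finite sets $V_I\subset C_I$ on which $T$ takes every value that it takes on $C_I$. Replacing $V_I$ by $\bigcup_{J\subset I}V_J$, we may assume that $V_I$ increases with $I$. The polyhedra $P(v)$, $v\in V_I$, cover $C_I$. Let $K_I$ be their nerve on $C_I$, with vertex set $V_I$. It is contractible by Lemma 3, and $K_I\subset K_J$ for $I\subset J$.

Let $K=K_{\{1,\dots,m\}}$. Extending over the faces of $\Delta$ in order of dimension, we obtain a continuous map $g:\Delta\to|K|$ that sends the face spanned by $I$ into $|K_I|$. Let $\varphi(\lambda)$ be a vertex at which $g(\lambda)$ has its largest barycentric coordinate. Then $\varphi(\lambda)\in V_{\operatorname{supp}\lambda}\subset C_{\operatorname{supp}\lambda}$.

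Fix $\lambda$, and let $\sigma\in K$ be the support of $g(\lambda)$. For $\lambda'$ near $\lambda$, the coordinates of $g(\lambda')$ outside $\sigma$ are too small to be the largest, so $\varphi(\lambda')\in\sigma$. Choose $z\in\bigcap_{v\in\sigma}P(v)$ and a member $W\in\mathcal W$ containing $z$. By (4), $\sigma\subset W$. $\square$

DEFINITION. A *game* consists of nonempty sets $X_1,\dots,X_n$, payoffs $u_i$ on $\Omega=X_1\times\dots\times X_n$, and for each $i$ a family $\mathcal F_i$ of real functions on $X_i$ that contains all the functions $u_i(\cdot,x_{-i})$. Here $x_{-i}$ denotes the coordinates of $x$ other than the $i$th. The *intrinsic topology* of $\Omega$ is the product of the $\mathcal F_i$-topologies, and $\preceq$ is defined on $\Omega$ coordinatewise. A point $z\in\Omega$ is a *Nash equilibrium* if $u_i(a,z_{-i})\le u_i(z)$ for all $i$ and all $a\in X_i$.

The natural choice for $\mathcal F_i$ consists of the functions $u_i(\cdot,x_{-i})$ alone. Then $\preceq$ is the usual weak dominance, with equality of payoffs allowed.

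LEMMA 5. *Suppose that each $X_i$ is $\mathcal F_i$-compact and that one of the following holds:*

(a) *each $\mathcal F_i$ satisfies $(D_0)$;*

(b) *each $\mathcal F_i$ satisfies $(FD_*)$, and the $X_i$ carry compact topologies for which the $u_i$ are continuous on $\Omega$.*

*Let $W_1,\dots,W_m$ be an open cover of $\Omega$ in the intrinsic topology. Let $a^k_i\in X_i$ and $c^k_i\in\mathbf R$ satisfy*

$$u_i(a^k_i,x_{-i})\ge c^k_i\qquad\text{for all } x\in W_k.$$

*Then for every $\varepsilon>0$ there are an index $l$ and a point $x\in W_l$ such that $u_i(x)\ge c^l_i-\varepsilon$ for all $i$.*

PROOF. In case (a), let $F_i=\mathcal F_i$. In case (b), the functions $u_i(\cdot,x_{-i})$ form a compact set in the supremum norm, and we let $F_i$ be a finite $\varepsilon/2$-net in this set. In both cases the sets $C_{i,I}=\operatorname{co}_{F_i}\{a_i^k:k\in I\}$ are admissible by Lemma 1(b), and

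$$u_i(x)\ge\min_{k\in I}u_i(a^k_i,x_{-i})-\varepsilon\qquad\text{whenever }x_i\in C_{i,I}.\tag{5}$$

By compactness and the tube lemma, there are open covers $\mathcal W_i$ of the $X_i$, in the $\mathcal F_i$-topologies, such that every product of members of $\mathcal W_1,\dots,\mathcal W_n$ lies in some $W_k$. Let $\varphi_i$ be given by Lemma 4 for $\mathcal W_i$ and the sets $C_{i,I}$. Put $\varphi=\varphi_1\times\dots\times\varphi_n$ on the product $\Delta^n$ of $n$ copies of $\Delta$. The interiors $O_k$ of the sets $\varphi^{-1}(W_k)$ cover $\Delta^n$. Choose closed sets $D_k\subset O_k$ that still cover $\Delta^n$.

As in [23, 17], each player now discards the strategies that secure less than others do. Put

$$O_{ik}=O_k\setminus\bigcup\{D_l:c_i^l>c_i^k\}.$$

For fixed $i$ these open sets cover $\Delta^n$: given $\lambda$, take $k$ with $\lambda\in D_k$ and $c_i^k$ as large as possible. A partition of unity gives a continuous map $p_i:\Delta^n\to\Delta$ whose $k$th coordinate vanishes outside $O_{ik}$. By Brouwer's theorem there is $\lambda=(\lambda^1,\dots,\lambda^n)$ with $\lambda^i=p_i(\lambda)$ for all $i$.

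Let $x=\varphi(\lambda)$ and choose $l$ with $\lambda\in D_l$, so that $x\in W_l$. If $k\in\operatorname{supp}\lambda^i$, then $\lambda\in O_{ik}$. Hence $x\in W_k$ and

$$u_i(a^k_i,x_{-i})\ge c^k_i\ge c^l_i.$$

The assertion follows from (5) with $I=\operatorname{supp}\lambda^i$. $\square$

## 3. Main results

THEOREM 1. *Let $X$ be $\mathcal F$-compact. The following are equivalent:*

(i) *$\mathcal F$ is finitely weakly downward.*

(ii) *Whenever $F\subset\mathcal F$ is finite and finitely many $F$-polyhedra cover a nonempty polyhedron $P$ from above, their nerve on $P$ is contractible.*

(iii) *All the nerves described in* (ii) *are connected.*

PROOF. Lemmas 1(b) and 3 show that (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii). Let $x_1,x_2\in X$ and let $F\subset\mathcal F$ be finite. Put $b_f=\min\{f(x_1),f(x_2)\}$ and $Q=\operatorname{co}_F\{x_1,x_2\}$. For $x\in Q$ let

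$$J(x)=\{f\in F:f(x)>b_f\}.$$

Choose $x_0\in Q$ such that $J=J(x_0)$ is maximal under inclusion. It suffices to prove that $J(x)\subset J$ for all $x\in Q$, because $J(x_1)\cup J(x_2)$ consists of the $f\in F$ with $f(x_1)\ne f(x_2)$.

Suppose that some $g\notin J$ belongs to $J(x')$ for a point $x'\in Q$. For this $g$, choose such a point $x'$ with $J'=J\cap J(x')$ maximal. Since $J$ is maximal, there is $h\in J\setminus J'$. The polyhedron

$$P=Q\cap\operatorname{co}_{J'}\{x_0,x'\}$$

contains $x_0$ and $x'$, and $J(x)\supset J'$ for $x\in P$. By the maximality of $J'$, no point of $P$ has both $g$ and $h$ in $J(x)$. Hence every $x\in P$ satisfies $g(x)=b_g$ or $h(x)=b_h$.

By compactness the maxima $r=\max_Pg>b_g$ and $s=\max_Ph>b_h$ are attained. The $\{g,h\}$-polyhedra $\{g\ge r\}$ and $\{h\ge s\}$ therefore cover $P$ from above. Their intersections with $P$ are nonempty and disjoint, which contradicts (iii). $\square$

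THEOREM 2. *Let $X$ be $\mathcal F$-compact and suppose that $(FD_*)$ holds. Let $C_I$, $\emptyset\ne I\subset\{1,\dots,m\}$, be nonempty polyhedra, or more generally admissible sets, that increase with $I$. Let $G_1,\dots,G_m$ be closed in the $\mathcal F$-topology, and suppose that*

$$C_I\subset\bigcup_{k\in I}G_k\qquad\text{for all } I.$$

*Then $G_1\cap\dots\cap G_m\neq\emptyset$.*

PROOF. Otherwise the sets $X\setminus G_k$ form an open cover. Let $\varphi$ be given by Lemma 4. The interiors $O_k$ of the sets $\varphi^{-1}(X\setminus G_k)$ cover $\Delta$. Every $\lambda\in\Delta$ satisfies $\varphi(\lambda)\in G_k$ for some $k\in\operatorname{supp}\lambda$, and then $\lambda\notin O_k$. By the classical KKM theorem, the closed sets $\Delta\setminus O_k$ have a common point. This is a contradiction. $\square$

COROLLARY 1. *Let $X$ be a compact space that carries a finitely weakly downward family $\mathcal F$ of continuous functions such that $x\preceq z$ implies $x=z$. Then every continuous map $g:X\to X$ has a fixed point.*

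PROOF. The family $\mathcal F$ separates points, so $X$ is Hausdorff. By Lemma 1(c), the $\mathcal F$-topology is the given one. By the same lemma applied to $-\mathcal F$, the sets

$$V=\{x:f(x)>r_f\text{ for }f\in F\},\qquad F\subset\mathcal F\text{ finite},$$

form a base.

Suppose that $g$ has no fixed point. Cover $X$ by finitely many such sets $V$ with $g(V)\cap V=\emptyset$, and let $F$ consist of all the functions used to define them. Since $X$ is compact Hausdorff, it has a cover by nonempty open sets $W_1,\dots,W_m$ such that, for each point, the union of the $W_k$ containing it lies in one of the sets $V$. Pick $a_k\in W_k$.

The closed sets $X\setminus g^{-1}(W_k)$ have no common point. By Theorem 2 there are $I$ and $x\in\operatorname{co}_F\{a_k:k\in I\}$ with $g(x)\in W_k$ for all $k\in I$. One of the sets $V$ contains $g(x)$ and all these $a_k$. It then contains $x$ as well, a contradiction. $\square$

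The Schauder–Tychonoff theorem is the case in which $X$ is a compact convex subset of a Hausdorff locally convex space and $\mathcal F$ consists of the continuous linear functionals.

THEOREM 3. *Consider a game in which the $X_i$ are compact spaces, the $u_i$ are continuous on $\Omega$, and each $\mathcal F_i$ is a finitely weakly downward family of continuous functions. Then there are $x\preceq z$ in $\Omega$ such that*

$$u_i(x)\ge\sup_{a\in X_i}\ \min_{w\preceq z}\ u_i(a,w_{-i}),\qquad i=1,\dots,n.\tag{6}$$

PROOF. Denote the right side of (6) by $v_i(z)$, and suppose that the assertion fails. Fix $z\in\Omega$. The set $\{x:x\preceq z\}$ is compact, so there is $\gamma>0$ with

$$\min_i\big(u_i(x)-v_i(z)\big)<-2\gamma\qquad\text{for all }x\preceq z.$$

Put $c_i=v_i(z)-\gamma$, and choose $a_i\in X_i$ with $u_i(a_i,w_{-i})>c_i$ for all $w\preceq z$. The conditions

$$u_i(a_i,x_{-i})>c_i\ \text{ for all } i,\qquad \min_i\big(u_i(x)-c_i\big)<-\gamma\tag{7}$$

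define an open set that contains $\{x:x\preceq z\}$. Apply Lemma 1(c) on $\Omega$ to the functions $x\mapsto f(x_i)$, where $f\in\mathcal F_i$ and $1\le i\le n$. It shows that (7) holds on an open neighbourhood of $z$ in the intrinsic topology.

Finitely many of these neighbourhoods cover $\Omega$. Call them $W_1,\dots,W_m$, with corresponding data $a_i^k,c_i^k,\gamma_k$. Lemma 5(b), with $\varepsilon=\min_k\gamma_k$, gives $l$ and $x\in W_l$ such that $u_i(x)\ge c_i^l-\gamma_l$ for all $i$. This contradicts (7). $\square$

COROLLARY 2. *Under the hypotheses of Theorem 3, let $Z_i\subset X_i$ be closed sets such that every point of $X_i$ is dominated by a point of $Z_i$. Suppose that*

(T) *whenever $x,z\in Z_1\times\dots\times Z_n$ differ only in the $i$th coordinate and $x_i\preceq z_i$, we have*

$$u_j(z)\le u_j(x)\ \text{ for } j\ne i,\qquad \sum_{j=1}^nu_j(z)\ge\sum_{j=1}^nu_j(x).$$

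*Then the game has a Nash equilibrium in $Z_1\times\dots\times Z_n$.*

PROOF. The restriction of $\mathcal F_i$ to $Z_i$ satisfies $(FD_*)$, since $x_0$ may be replaced by a point of $Z_i$ that dominates it. Let $x\preceq z$ be given by Theorem 3 for the game restricted to the sets $Z_i$. Changing one coordinate at a time, we get from (T) that

$$u_i(a,w_{-i})\ge u_i(a,z_{-i})$$

for $a\in Z_i$ and all $w\preceq z$ in $\prod Z_j$. In the same way, $\sum_j u_j(z)\ge\sum_j u_j(x)$. By (6),

$$u_i(x)\ge\max_{a\in Z_i}u_i(a,z_{-i})=\max_{a\in X_i}u_i(a,z_{-i})\ge u_i(z).$$

Summing over $i$ shows that all these inequalities are equalities. Hence $z$ is a Nash equilibrium. $\square$

REMARK. Condition (T) holds in each of the following cases.

(a) The game is a two-person zero-sum game, with the natural families $\mathcal F_i$ and $Z_i=X_i$. Corollary 2 then gives $(*)$.

(b) No strategy dominates a different one. More generally, the undominated strategies of each player form a closed set $Z_i$, and any two of them that dominate each other give the same payoffs to all players. Here Zorn's lemma and compactness show that every strategy is dominated by one in $Z_i$.

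(c) The $X_i$ are compact convex subsets of Hausdorff locally convex spaces, $u_i$ is concave in $x_i$, and $\mathcal F_i$ consists of the payoffs together with the continuous linear functionals. Midpoints give $(D_*)$, and $\preceq$ is equality. Thus Corollary 2 contains Nash's theorem [19] and the locally convex case of the Nikaido–Isoda theorem [20].

Part (a) of the next theorem corresponds to Fan's theorem [8]. The semicontinuity assumptions in part (b) are of the kind introduced by Dasgupta and Maskin [4].

THEOREM 4. *Consider a game in which each $X_i$ is $\mathcal F_i$-compact and each $\mathcal F_i$ satisfies $(D_0)$. Suppose that, for all $i$ and $a\in X_i$, the function $x\mapsto u_i(a,x_{-i})$ is lower semicontinuous in the intrinsic topology.*

(a) *If $t_i<\inf_{x\in\Omega}\sup_{a\in X_i}u_i(a,x_{-i})$ for all $i$, then some $x\in\Omega$ satisfies $u_i(x)>t_i$ for all $i$.*

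(b) *If $\sum_iu_i$ is upper semicontinuous in the intrinsic topology, then the game has a Nash equilibrium.*

PROOF. (a) Choose $c_i$ strictly between $t_i$ and the corresponding infimum. For each $z\in\Omega$ there are $a_i\in X_i$ and an open neighbourhood of $z$ on which $u_i(a_i,x_{-i})>c_i$ for all $i$. Take a finite subcover and apply Lemma 5(a) with $\varepsilon<\min_i(c_i-t_i)$.

(b) Suppose that there is no equilibrium. For each $z\in\Omega$ there are then $a_i\in X_i$ with $\sum_iu_i(a_i,z_{-i})>\sum_iu_i(z)$. By semicontinuity there are numbers $c_i$ and $\gamma>0$, and an open neighbourhood of $z$, on which

$$u_i(a_i,x_{-i})>c_i\ \text{ for all } i,\qquad \sum_iu_i(x)<\sum_i(c_i-\gamma).$$

Take a finite subcover and let $\varepsilon$ be the least of the corresponding numbers $\gamma$. The point given by Lemma 5(a) violates the last inequality. $\square$

COROLLARY 3. *Let $f\le g$ be real functions on $X\times Y$. Let $\mathcal F$ and $\mathcal G$ be families on $X$ and $Y$ that satisfy $(D_0)$ and contain all the functions $f(\cdot,y)$ and $-g(x,\cdot)$, respectively. Let $X$ be $\mathcal F$-compact and $Y$ be $\mathcal G$-compact. Suppose that each $g(\cdot,y)$ is upper semicontinuous in the $\mathcal F$-topology and each $f(x,\cdot)$ is lower semicontinuous in the $\mathcal G$-topology. Then*

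$$\inf_Y\sup_Xf(x,y)\le\sup_X\inf_Yg(x,y).$$

PROOF. Otherwise choose $t$ strictly between the two sides. Theorem 4(a), with $u_1=f$, $u_2=-g$, $t_1=t$ and $t_2=-t$, gives a point at which $f>t>g$. $\square$

For $f=g$ the semicontinuity assumptions hold automatically. By Lemma 1(a), one recovers the weakly upward-downward minimax theorem for usc-lsc functions on compact spaces (compare [5, 14]).

We next show that the conditions in (II) include all useful mixing conditions of a natural type. By a *mean* we understand a nondecreasing function $M:\mathbf R^k\to\mathbf R$ such that $M(0)=0$ and

$$M(t_1+c,\dots,t_k+c)=M(t_1,\dots,t_k)+c\qquad\text{for all } c\in\mathbf R.$$

Let $\mathcal M$ be a set of means, in any numbers of variables. Call $\mathcal F$ *$\mathcal M$-concavelike* if, for all $M\in\mathcal M$ and $x_1,\dots,x_k\in X$, some $x_0\in X$ satisfies

$$f(x_0)\ge M\big(f(x_1),\dots,f(x_k)\big)\qquad\text{for all } f\in\mathcal F.$$

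THEOREM 5. *Suppose that $(*)$ holds whenever $X$ has two points, $Y$ is a compact real interval, $f$ is affine in $y$ and $\{f(\cdot,y):y\in Y\}$ is $\mathcal M$-concavelike. Then every $\mathcal M$-concavelike family satisfies $(D_0)$.*

PROOF. Let $d>0$. Take $X=\{1,2\}$, $Y=[0,d]$, $f(1,y)=y$ and $f(2,y)=d-y$. The two sides of $(*)$ are $d/2$ and $0$, so this function is not $\mathcal M$-concavelike. Hence there are $M\in\mathcal M$ and a partition $I\cup J$ of its variables with the following property. If $\mu(y)$ is the value of $M$ with $f(1,y)$ in the places $I$ and $f(2,y)$ in the places $J$, then $\mu$ exceeds $f(1,\cdot)$ somewhere and exceeds $f(2,\cdot)$ somewhere. Since

$$\mu(y)\le f(1,y)+M(de_J)\quad\text{and}\quad\mu(y)\le f(2,y)+M(de_I),$$

both $M(de_I)$ and $M(de_J)$ are positive.

Now let $\mathcal F$ be any $\mathcal M$-concavelike family, and let $x_1,x_2$ and a finite set $F\subset\mathcal F$ be given. Choose $d>0$ smaller than every nonzero difference $|f(x_1)-f(x_2)|$ with $f\in F$. Apply the corresponding mean $M$ with $x_1$ in the places $I$ and $x_2$ in the places $J$. The resulting point $x_0$ satisfies (A) for all $f\in\mathcal F$. If $f\in F$ and $f(x_1)\neq f(x_2)$, then $f(x_0)$ exceeds the smaller of these values by at least $\min\{M(de_I),M(de_J)\}>0$. $\square$

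EXAMPLE 1. *In Corollaries 1 and 2, $(FD_*)$ cannot be replaced by $(S_*)$ or $(C_*)$.* Let $X_1=X_2$ be the unit circle, with shortest arcs as intervals; for antipodal points choose either half circle. Put

$$u_1(x,y)=\max\{\langle x,y\rangle,0\},\qquad u_2(x,y)=\max\{-\langle x,y\rangle,0\}.$$

Each nonempty level set is the whole circle or an arc of length less than $\pi$. So $(S_*)$ and $(C_*)$ hold for both players. The unique best reply to $y$ is $x=y$, and the unique best reply to $x$ is $y=-x$. Hence no strategy dominates a different one. Nevertheless there is no equilibrium, and the circle does not have the fixed point property.

EXAMPLE 2. *Condition* (T) *cannot be omitted from Corollary 2.* Let

$$X_1=\big([-1,0]\times\{0\}\big)\cup\big([0,1]\times\{1\}\big),\qquad X_2=[-1,1],$$

and define the continuous payoffs

$$u_1\big((s,\sigma),t\big)=-(s-t)^2+\sigma\max\{t,0\},\qquad u_2\big((s,\sigma),t\big)=-(t-1+2\sigma)^2 .$$

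The function $u_2$ is concave in $t$. Identify $X_1\setminus\{(0,0)\}$ with $[-1,1]$ through the coordinate $s$. On this set $u_1(\cdot,t)$ is strictly increasing for $s\le t$ and strictly decreasing for $s\ge t$, so midpoints satisfy (A) and (B). The remaining point $(0,0)$ is dominated by $(0,1)$ and may be replaced by it when $x_0$ is chosen. Thus both players satisfy $(D_*)$.

The best reply to $\sigma=0$ is $t=1$, and the best reply to $t=1$ has $\sigma=1$. The best reply to $\sigma=1$ is $t=-1$, and the best reply to $t=-1$ has $\sigma=0$. Hence there is no equilibrium, although $(0,0)\preceq(0,1)$ is the only case of domination between different strategies.

## References

[1] J. Benoist, Contractibility of efficient frontier of simply shaded sets, *J. Global Optim.*, **25** (2003), 321–335.

[2] A. Björner, Topological methods, in: *Handbook of Combinatorics*, R. Graham, M. Grötschel and L. Lovász, Eds., North-Holland (1995), pp. 1819–1872.

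[3] Cao-Zong Cheng, Bor-Luh Lin and Feng-Shuo Yu, Weakly upward-downward minimax theorem, in: *Minimax Theory and Applications*, B. Ricceri and S. Simons, Eds., Kluwer (1998), pp. 21–28.

[4] P. Dasgupta and E. Maskin, The existence of equilibrium in discontinuous economic games, I: Theory, *Rev. Econom. Stud.*, **53** (1986), 1–26.

[5] A. Domokos, A minimax theorem, *Annales Univ. Sci. Budapest*, **37** (1994), 157–163.

[6] Ky Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.

[7] Ky Fan, A generalization of Tychonoff's fixed point theorem, *Math. Ann.*, **142** (1961), 305–310.

[8] Ky Fan, Sur un théorème minimax, *C. R. Acad. Sci. Paris*, **259** (1964), 3925–3928.

[9] F. Forgó, On the existence of Nash-equilibrium in $n$-person generalized concave games, in: *Generalized Convexity*, Lecture Notes in Econom. and Math. Systems 405, Springer (1994), pp. 53–61.

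[10] F. Forgó and I. Joó, Fixed point and equilibrium theorems in pseudoconvex and related spaces, *J. Global Optim.*, **14** (1999), 27–54.

[11] C. D. Horvath, Contractibility and generalized convexity, *J. Math. Anal. Appl.*, **156** (1991), 341–357.

[12] I. Joó, Answer to a problem of M. Horváth and A. Sövegjártó, *Annales Univ. Sci. Budapest*, **29** (1986), 203–207.

[13] W. K. Kim and K. H. Lee, The existence of Nash equilibrium in $n$-person games with C-concavity, *Comput. Math. Appl.*, **44** (2002), 1219–1228.

[14] J. Kindler, *Domokos' minimax theorem for usc-lsc functions*, cited as reference 10 of [16].

[15] H. König, A general minimax theorem based on connectedness, *Arch. Math.*, **59** (1992), 55–64.

[16] Bor-Luh Lin and Cao-Zong Cheng, Some topological and mixed minimax theorems, *Acta Math. Hungar.*, **90** (2001), 109–118.

[17] A. McLennan, P. K. Monteiro and R. Tourky, Games with discontinuous payoffs: a strengthening of Reny's existence theorem, *Econometrica*, **79** (2011), 1643–1664.

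[18] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*, Springer (2005).

[19] J. Nash, Non-cooperative games, *Ann. of Math.*, **54** (1951), 286–295.

[20] H. Nikaido and K. Isoda, Note on non-cooperative convex games, *Pacific J. Math.*, **5** (1955), 807–815.

[21] B. Peleg, Topological properties of the efficient point set, *Proc. Amer. Math. Soc.*, **35** (1972), 531–536.

[22] D. Quillen, Homotopy properties of the poset of nontrivial $p$-subgroups of a group, *Adv. Math.*, **28** (1978), 101–128.

[23] P. J. Reny, On the existence of pure and mixed strategy Nash equilibria in discontinuous games, *Econometrica*, **67** (1999), 1029–1056.

[24] S. Simons, An upward-downward minimax theorem, *Arch. Math.*, **55** (1990), 275–279.

[25] S. Simons, A flexible minimax theorem, *Acta Math. Hungar.*, **63** (1994), 119–132.

[26] L. L. Stachó, Minimax theorems beyond topological vector spaces, *Acta Sci. Math. (Szeged)*, **42** (1980), 157–164.

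[27] M. van de Vel, *Theory of Convex Structures*, North-Holland (1993).
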